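# AVERAGE DISTANCE AND EIGENVALUE BOUNDS FOR GLOBAL SUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Every processor of a network must learn the exact sum of all the processors' values, using messages not much longer than that sum. On a vertex transitive graph, collecting the sum at one vertex and broadcasting it takes twice the diameter. We show that coding replaces the diameter here by the average distance $\bar d$. On these graphs $\lceil 2\bar d\rceil$ steps suffice for sufficiently long integers or vectors, and $(2+o(1))\bar d$ steps suffice for integers of any length when the degree is bounded. A form of the bound holds for every network, and it is asymptotically attained by directed networks on which it is $3/2$ times the diameter. We then take up a question of Faber. On an undirected graph, the Chung–Faber–Manteuffel eigenvalue bound $m$ for the diameter also bounds the time for exact global sum, up to an additive $3$ for long values and an additive $O(\sqrt m)$ for single numbers. An arbitrary polynomial of degree $m$ satisfying their diameter criterion gives $m+1$ steps, if we allow randomization and longer messages.*

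A network is a strongly connected directed graph $G$ with $n\ge3$ vertices, distance function $d(u,v)$ and diameter $D$. An undirected edge counts as two opposite arcs. The processors know $G$, have memory and may compute anything locally. In one step each arc carries one message of a prescribed length.

Vertex $u$ holds an integer $0\le x_u<M$, where $M\ge2$, and every vertex must learn $\sum_u x_u$. A *word* is $\log_2(nM)$ bits. Following Faber [1], we let $s$ be the least number of steps taken by a deterministic algorithm whose messages have at most $C$ words. Here $C$ is a sufficiently large absolute constant. We call the values *long* if $\log_2M\ge D^2\log_2^2n$. We also consider *linear* algorithms for real values, in which everything sent is a linear combination of numbers the sender holds.

Clearly $s\ge D$. Faber calls $G$ *sum optimal* when equality holds. He proved equality for weakly distance regular graphs and for graphs of diameter 2, and conjectured it for vertex transitive graphs. His general upper bound comes from adding along a tree into a vertex $w$ and then broadcasting from $w$. This *tree algorithm* takes
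$$\max_u d(u,w)+\max_v d(w,v)$$
steps, which is $2D$ on a vertex transitive graph. The same bound appears for linear consensus in [2]. Dividing the data among several trees improves throughput [3], but each piece still waits twice for the farthest vertex.

**Problem A.** *Can the two maximum distances in the tree bound be replaced by average distances?*

Let $A$ be the adjacency matrix and $J$ the all ones matrix. Chung, Faber and Manteuffel [4] showed that a regular graph has $D\le m$ if a polynomial $p$ of degree $m$, equal to 1 at the degree of the graph, satisfies
$$\left\|p(A)-\frac Jn\right\|<\frac1{n-1}\tag{1}$$
in the operator norm. Faber [1; Theorem 5] obtained an approximate sum from (1), and left the following question open.

**Problem B.** *Does (1) imply that the exact sum can be found in $m$ steps?*

To state our answers, define
$$\tau=\min_\mu\Big(\max_u\sum_w\mu(w)d(u,w)+\max_v\sum_w\mu(w)d(w,v)\Big),$$
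where $\mu$ ranges over probability distributions on the vertices. Restricting $\mu$ to point masses gives the tree bound, and the triangle inequality gives $\tau\ge D$. For an undirected graph, $\tau/2$ is the rendezvous value of Gross [5]. For a vertex transitive graph we shall see that $\tau=2\bar d$, where $\bar d=n^{-2}\sum_{u,v}d(u,v)$.

Our main result, Theorem 2, is that $s\le\lceil\tau\rceil$ on every network when the values are long. Theorem 6 gives $s\le(1+\varepsilon)\tau+O_\varepsilon(\log\log n)$ for values of any length. Theorem 7 gives directed networks on which $\tau$ is asymptotically the true answer, while the diameter and the tree bound are not.

Theorem 8 answers Problem B up to lower order terms for undirected graphs, provided $p$ is small on the whole interval spanned by the nontrivial eigenvalues. This is the case that produces the explicit diameter bound of [4]. Theorem 9 treats every polynomial in $m+1$ steps, but uses randomization and longer messages.

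We begin with the code. It is built from the secret sharing schemes of Shamir [6] and of Asmuth and Bloom [7]. Recovering a sum from shares with prescribed zeros is the idea of gradient coding [8], and part (b) below is essentially the construction of Ye and Abbe [9]. Our contribution is to index the shares by a place and a time, so that the number of missing shares becomes a sum of distances.

**Lemma 1.** *Let $g\ge1$ be an integer. Suppose that sets $R_u,H_v\subseteq\{1,\dots,N\}$ satisfy*
$$|R_u|+|H_v|\ge N+g\quad\text{for all vertices }u,v.\tag{2}$$
*Then each $u$ can encode its value as shares $y_{u1},\dots,y_{uN}$, with $y_{uj}=0$ for $j\notin R_u$, so that for every $v$ the totals $Y_j=\sum_uy_{uj}$ with $j\in H_v$ determine the global sum. This can be done in either of two settings.*

*(a) The values are integers in $[0,M)$. The $j$th shares and their total are residues modulo a prime $q_j$ having at most $g^{-1}\log_2(n^2M)+O(\log 2N)$ bits.*

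*(b) The values are vectors in $F^g$, where $F$ is a field with more than $N$ elements. The shares lie in $F$, and encoding and decoding are linear.*

**Proof.** Let $f=N-\min_u|R_u|$. Each $R_u$ omits at most $f$ indices, and each $H_v$ has at least $f+g$ elements.

(a) Let $Q$ be the power of 2 with $nM\le Q<2nM$. Put $q_0=\max\{cN^3,(3nQ)^{1/g}\}$. If the absolute constant $c$ is large enough, the interval $(q_0,2q_0]$ contains at least $q_0^{2/3}\ge N^2$ primes, all odd. Cut it into $N$ equal pieces. One piece contains $N$ primes $q_1,\dots,q_N$. If $q$ is the least of them, they are all at most $(1+1/N)q$. Hence
$$K_u=\prod_{j\notin R_u}q_j<3q^f.$$

Vertex $u$ chooses the integer $y_u\in[0,QK_u)$ satisfying
$$y_u\equiv x_u\pmod Q,\qquad y_u\equiv0\pmod{K_u},$$
and sets $y_{uj}=y_u\bmod q_j$. The integer $Y=\sum_uy_u$ satisfies
$$0\le Y<3nQq^f\le q^{f+g}\le\prod_{j\in H_v}q_j.$$
By the Chinese remainder theorem, the residues $Y_j$ with $j\in H_v$ determine $Y$. The global sum is less than $Q$, so it equals $Y\bmod Q$.

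(b) Choose distinct nonzero $z_1,\dots,z_N\in F$, and regard $x_u$ as a polynomial in $z$ of degree less than $g$. There is a polynomial $y_u$ of degree less than $f+g$, depending linearly on $x_u$, that is congruent to $x_u$ modulo $z^g$ and is divisible by $\prod_{j\notin R_u}(z-z_j)$. Set $y_{uj}=y_u(z_j)$. Any $f+g$ of the totals determine $\sum_uy_u$ by interpolation. Reducing modulo $z^g$ gives the sum. ∎

Fix a number of steps $T$. A *meeting* is a pair $(w,t)$ consisting of a vertex $w$, called its *hub*, and an integer $0\le t\le T$. We say that $u$ *reaches* the meeting if $d(u,w)\le t$, and that $v$ *hears* it if $t+d(w,v)\le T$.

For each hub fix a shortest path tree directed into it and one directed out of it. The meeting is *held* as follows. Each $u\ne w$ that reaches it adds its own share to what its children have sent, and passes the result inward in step $t+1-d(u,w)$. The hub has the total after step $t$. The total then moves outward, entering each $v\neq w$ that hears the meeting in step $t+d(w,v)$.

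Given a list of $N$ meetings, with repetitions allowed, let $R_u$ index those that $u$ reaches and $H_v$ those that $v$ hears. We say that the list has *margin* $g$ if (2) holds. By Lemma 1, holding all the meetings of a list with positive margin computes the global sum.

We choose lists at random, using Hoeffding's inequality [10]. It says that a sum of independent variables with ranges of lengths $l_i$ exceeds its mean by at least $a$ with probability at most $\exp(-2a^2/\sum l_i^2)$.

**Theorem 2.** *Let $0<\varepsilon\le1$ and $k=\lfloor8\varepsilon^{-2}D^2\ln(2n)\rfloor+1$. On an undirected network, global sum can be performed in $\lceil\tau\rceil$ steps with messages of*
$$(1+\varepsilon)\log_2M+O(k\log k)$$
*bits. If the values are real vectors of length $\nu$, a linear algorithm takes $\lceil\tau\rceil$ steps with messages of at most $(1+\varepsilon)\nu+k$ real numbers. On a directed network the same statements hold with messages twice as long. In particular, $s\le\lceil\tau\rceil$ on every network when the values are long.*

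**Proof.** Let $T=\lceil\tau\rceil$, and let $\mu$ attain the minimum defining $\tau$. Draw hubs $w_1,\dots,w_k$ independently from $\mu$. Each of the $2n$ sums $\sum_id(u,w_i)$ and $\sum_id(w_i,v)$ exceeds its mean by at least $\varepsilon k/4$ with probability at most $\exp(-\varepsilon^2k/(8D^2))<1/(2n)$. We can therefore fix the hubs so that
$$\sum_{i=1}^k\big(d(u,w_i)+d(w_i,v)\big)\le k(\tau+\varepsilon/2)\quad\text{for all }u,v.$$

Take all $N=k(T+1)$ meetings $(w_i,t)$. Of the meetings at $w_i$, vertex $u$ fails to reach at most $d(u,w_i)$, and vertex $v$ fails to hear at most $d(w_i,v)$. Thus
$$|R_u|+|H_v|-N\ge k(T+1)-k(\tau+\varepsilon/2)\ge k(1-\varepsilon/2)\ge\frac k{1+\varepsilon}.$$
The list has margin $g=\lceil k/(1+\varepsilon)\rceil$.

Hold all the meetings simultaneously. For fixed $i$, meetings with different $t$ use a given arc of the inward tree in different steps. The same is true of the outward tree. So an arc carries at most $2k$ shares in any step. In an undirected graph, an arc cannot lead both toward $w_i$ and away from it, and the bound is $k$.

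By Lemma 1(a), $k$ shares occupy at most $(1+\varepsilon)\log_2(n^2M)+O(k\log 2N)$ bits. This is the stated length, since $\log n=O(k)$ and $N=O(k^2)$. For vectors, apply Lemma 1(b) to $\lceil\nu/g\rceil$ blocks of coordinates. Finally, for $\varepsilon=1$ we have $k\log k=O(D^2\log^2n)$, which is $O(1)$ words when the values are long. ∎

**Corollary 3.** *If $G$ is vertex transitive and the values are long, then $D\le s\le\lceil2\bar d\rceil$. In particular, $G$ is then sum optimal if $\bar d=D/2$.*

**Proof.** By transitivity, the average distance from any fixed vertex is $\bar d$, and so is the average distance to it. The uniform distribution therefore gives $\tau\le2\bar d$. For any $\mu$, each maximum in the definition of $\tau$ is at least the corresponding average, which is $\bar d$. Hence $\tau=2\bar d$. ∎

Discussion. The values need to be long only because there are many hubs. Suppose an undirected graph has vertices $w,w'$ with $d(w,v)+d(v,w')\le D$ for all $v$. Taking these two hubs and $T=D$ gives margin 2, so the graph is sum optimal for every $M$. The Cayley graph of a finite Coxeter group with its simple reflections is an example.

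On a symmetric network the code can be applied to any algorithm that serves a little more than half of the vertices.

**Theorem 4.** *Let $G$ be vertex transitive, and let $U,V$ be sets of vertices with $|U|+|V|\ge(1+\varepsilon)n$, where $\varepsilon>0$. Suppose that for each prime $q$ some algorithm delivers to all of $V$ the sum modulo $q$ of residues held on $U$, in $T$ steps and with messages of at most $b\log_2q$ bits. Then global sum can be performed in $T$ steps with messages of $O(b\varepsilon^{-1}\log(nM)+bN\log N)$ bits, where $N=\lfloor8\varepsilon^{-2}\ln(2n)\rfloor+1$.*

**Proof.** Choose independent uniformly random automorphisms $\phi_1,\dots,\phi_N$. Let $R_u=\{j:u\in\phi_jU\}$ and $H_v=\{j:v\in\phi_jV\}$. Their expected sizes are $N|U|/n$ and $N|V|/n$. By Hoeffding's inequality, there is a choice for which none of these $2n$ sizes falls more than $\varepsilon N/4$ below its mean. Then (2) holds with $g=\lceil\varepsilon N/2\rceil$. Run the $N$ translated algorithms in parallel, using the $j$th to add the $j$th shares of Lemma 1(a). ∎

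For short values we cannot fit all the shares into one message, so we queue them. The priority rule in the next proof is adapted from Lenzen and Peleg [11].

**Lemma 5.** *Any $h$ meetings for time $T$ can be held in $T+2h$ steps with at most one share on each arc in each step.*

**Proof.** Split each meeting $(w,t)$ into an inward wave and an outward wave. Give the inward wave the nominal time $\theta(v)=t-d(v,w)$ at vertex $v$, and give the outward wave the nominal time $\theta(v)=t+d(w,v)$. For every wave $j$ and every arc $(v,v')$,
$$\theta_j(v')\le\theta_j(v)+1,$$
with equality on the tree belonging to $j$.

At each $v$, sort the $2h$ waves by nominal time. Break ties by one fixed order in which inward waves come first. Let $r_j(v)\in\{1,\dots,2h\}$ be the position of wave $j$. If $v$ has to transmit for this wave, it does so in step
$$\sigma_j(v)=\theta_j(v)+r_j(v).$$
These steps are distinct for distinct waves, so there are no collisions.

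Suppose $(v,v')$ lies in the tree of $j$. Any wave that precedes $j$ at $v$ also precedes it at $v'$, because $\theta_j$ increases by 1 and no nominal time increases by more. Hence $\sigma_j(v')>\sigma_j(v)$. At its hub, the outward wave of a meeting comes after the inward wave. So every transmission follows those on which it depends.

A vertex that reaches a meeting has nonnegative nominal time, so nothing is sent before step 1. Every required transmission has nominal time at most $T$, so all are complete by step $T+2h$. ∎

**Theorem 6.** *Let $G$ be any network and let $0<\varepsilon\le1$.*

*(a) For every $M$, we have $s\le(1+\varepsilon)\tau+O_\varepsilon(\log\log n)$.*

*(b) There is a linear algorithm for single real values, with one real number in each message, that takes $(1+\varepsilon)\tau+O(\varepsilon^{-2}\log n)$ steps.*

*In particular, $s\le(2+o(1))\bar d$ as $n\to\infty$ on vertex transitive graphs of bounded degree, uniformly in $M$.*

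**Proof.** Let $T=\lfloor(1+\varepsilon)\tau\rfloor$. Choose a meeting by drawing $w$ from an optimal $\mu$ and, independently, $t$ uniformly from $\{0,\dots,T\}$. For all $u,v$,
$$\Pr(u\text{ does not reach it})+\Pr(v\text{ does not hear it})\le\frac\tau{T+1}\le1-\frac\varepsilon2.$$
Draw $N=\lfloor32\varepsilon^{-2}\ln(2n)\rfloor+1$ meetings independently. For some outcome, none of the sizes $|R_u|,|H_v|$ falls more than $\varepsilon N/8$ below its mean. That list has margin $\lceil\varepsilon N/4\rceil$. Part (b) follows from Lemma 1(b) with $g=1$ and Lemma 5.

For (a) we may assume $N\le n$. Otherwise $n$ is bounded in terms of $\varepsilon$, and the tree algorithm suffices. The shares of Lemma 1(a) have at most
$$\beta=O\left(\frac{\log(nM)}{\varepsilon N}+\log N\right)$$
bits, which is $O(1)$ words. Give each message $c=\lceil\log_2(nM)/\beta\rceil$ fields of $\beta$ bits, for a total of $O(1)$ words. Divide the meetings evenly among the fields and apply Lemma 5 to each field. The number of meetings in a field is at most
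$$1+\frac{N\beta}{\log_2(nM)}=O\left(\frac1\varepsilon+\frac{N\log N}{\log n}\right)=O_\varepsilon(\log\log n).$$

The last assertion follows because bounded degree implies $\tau\ge D=\Omega(\log n)$. ∎

We next show that $\tau$ can be the true answer even when it is much larger than $D$. The lower bound uses a sum network of the kind studied by Rai and Dey [12], together with the familiar way of certifying that two strings differ by naming a coordinate.

**Theorem 7.** *For every $L\ge4$ there is a directed network with $D\le2L+1$ and $\tau\le3L+3$ on which the tree algorithm takes at least $4L-2$ steps. On these networks, any deterministic algorithm taking at most $3L-4$ steps needs messages of $n^{1-o(1)}$ words as $L\to\infty$. Consequently $s=(3+o(1))L$, uniformly in $M$.*

**Proof.** Put $h=L^2$, $X=\{0,1\}^h$ and $B=\{1,\dots,h\}\times\{0,1\}$. A vertex is a triple $(j,\xi,a)$, with layer $j\in\mathbb Z_L$, string $\xi\in\{0,1\}^{\mathbb Z_L}$ and label $a$. The label lies in $X\cup B$ if $j\in\{1,2\}$, and in $X$ otherwise. There is an arc from $(j,\xi,a)$ to $(j+1,\xi',a')$ when $\xi$ and $\xi'$ agree outside coordinate $j$ and one of the following holds:

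- $a'=a$;
- $j=0$ and $a'=(i,a_i)$ for some $i$;
- $j=2$, $a=(i,b)\in B$ and $a'_i\ne b$.

Thus $n=2^L(L2^h+4h)$.

A crossing from layer 0 to layer 3 can change any label in $X$ to any other. A walk of length at least $L+2$ contains a complete crossing and can reset every coordinate of $\xi$. Hence $d(u,v)$ is at most the integer in $[L+2,2L+1]$ that is congruent modulo $L$ to the difference of the layers. This gives $D\le2L+1$. Giving each layer mass $1/L$ shows that $\tau\le3L+3$.

A walk of length $L-1$ cannot change one particular coordinate of $\xi$. So every vertex is at distance at least $2L-1$ from some vertex, and at least $2L-1$ to some vertex. The tree algorithm therefore takes at least $4L-2$ steps.

Now consider an algorithm with at most $3L-4$ steps. Give arbitrary values to the vertices $u_a=(3,0,a)$ for $a\in X$, and zero to all other vertices. Say that an arc from layer 1 to layer 2 has *type* $(i,b)$ if that is its label. Let $\Phi$ be the list of messages sent on typed arcs during the first $2L-2$ steps. There are at most $8hL2^L$ of them.

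A walk of length at most $2L-2$ from $u_a$ that ends with a typed arc has length $L-1$, and the type is $(i,a_i)$ for some $i$. Hence the messages in $\Phi$ of the types $(i,1-a_i)$ do not depend on the value of $u_a$.

Let $v_a=(0,0,a)$. A walk of length at most $3L-4$ from some $u_{a'}$ to $v_a$ has length $L-3$ or $2L-3$, so it contains at most one crossing. Either it starts at $u_a$, or it uses an arc of some type $(i,1-a_i)$ followed by $L-2$ more arcs. Information travelling along a walk of the second kind must cross that arc by step $2L-2$. The output of $v_a$ is therefore a function of the value of $u_a$ and the messages in $\Phi$ of the types $(i,1-a_i)$.

Changing the value of $u_a$ to zero leaves these messages unchanged. So $\Phi$ determines, for every $a$, the sum of all the values except that of $u_a$. These sums determine all $2^h$ values. Messages must therefore have at least
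$$\frac{2^h\log_2M}{8hL2^L}=n^{1-o(1)}\log_2M$$
bits, which is $n^{1-o(1)}$ words. The matching upper bound on $s$ follows from Theorem 6(a), since $\log\log n=O(\log L)$. ∎

We turn to Problem B. For an undirected graph, let $\mathcal L$ be the Laplacian, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. If the graph is regular, (1) asks for a polynomial that is 1 at $\lambda_1$ and smaller than $1/(n-1)$ in absolute value at the other eigenvalues. When $\lambda_2<\lambda_n$, the least degree that achieves this on the whole interval $[\lambda_2,\lambda_n]$ is the bound of [4],
$$\left\lfloor\frac{\cosh^{-1}(n-1)}{\cosh^{-1}\zeta}\right\rfloor+1,\qquad\text{where }\zeta=\frac{\lambda_n+\lambda_2}{\lambda_n-\lambda_2}.$$
Inequality (3) below is known [13], and eigenvalue bounds for mean distance go back to Mohar [14].

**Theorem 8.** *Let $G$ be undirected, and not necessarily regular. Suppose that a polynomial $p$ of degree $m$ has $p(0)=1$ and $|p|<1/(n-1)$ throughout $[\lambda_2,\lambda_n]$.*

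*(a) If the values are long, then $s\le m+3$. If in addition $G$ is vertex transitive, then $s\le m+2$.*

*(b) There is a linear algorithm for single real values, with one real number in each message, that takes at most $m+9\sqrt m+20$ steps. The same bound holds for $s$ for every $M$.*

**Proof.** If $\lambda_2=\lambda_n$, the graph is complete and one step suffices. Otherwise let $T_r$ be the Chebyshev polynomial and put $c_r=T_r(\zeta)=\cosh(r\cosh^{-1}\zeta)$. The extremal property of Chebyshev polynomials gives $c_m>n-1$.

Let $X$ be a nonempty set of vertices. Let $Y$ be the set of vertices at distance more than $r$ from $X$, and put $f_r=|Y|/n$. The polynomial
$$p_r(z)=c_r^{-1}\,T_r\left(\frac{\lambda_n+\lambda_2-2z}{\lambda_n-\lambda_2}\right)$$
is 1 at zero and has absolute value at most $1/c_r$ on $[\lambda_2,\lambda_n]$. Splitting the indicator vectors of $X$ and $Y$ into constant and mean zero parts gives
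$$0=\mathbf 1_Y^{\mathsf T}p_r(\mathcal L)\mathbf 1_X\ge\frac{|X||Y|}n-\frac1{c_r}\sqrt{|X|\Big(1-\frac{|X|}n\Big)|Y|\Big(1-\frac{|Y|}n\Big)}.$$
Therefore
$$\frac{f_r}{1-f_r}\le\frac{n-|X|}{|X|\,c_r^2}.\tag{3}$$
Taking $|X|=1$ and $r=m$ gives $f_m<1/n$, so $D\le m$.

(a) Fix $v$, and let $X=\{v,v'\}$ be an edge. For $0\le r\le m$ we have $2c_rc_{m-r}=c_m+c_{|m-2r|}>n$. By (3),
$$\frac{f_r}{1-f_r}\cdot\frac{f_{m-r}}{1-f_{m-r}}\le\left(\frac{n-2}{2c_rc_{m-r}}\right)^2<1,$$
which is equivalent to $f_r+f_{m-r}<1$. The average distance to $X$ is thus
$$\sum_{r=0}^mf_r<\frac{m+1}2.$$
The average distance to $v$ is at most 1 larger. The uniform distribution now gives $\tau<m+3$, and Theorem 2 applies. If $G$ is vertex transitive, averaging the inequality $d(u,v)+d(u,v')\le2d(u,X)+1$ over $u$ gives $\tau=2\bar d<m+2$.

(b) We may assume $2D>m+9\sqrt m+20$, since otherwise the tree algorithm suffices. In particular $n>8$. Fix $v$, and let $X$ be a connected set of eight vertices containing $v$. Put $r=\lceil(m+\sqrt m)/2\rceil$.

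Since $\log\cosh$ is convex and vanishes at zero, $c_{2r}\ge c_m^{2r/m}$. Also $2c_r^2\ge c_{2r}$. Hence (3) gives
$$4f_r\le\frac{n-1}{c_{2r}}\le(n-1)^{-1/\sqrt m}.$$
At most a fraction $f_r$ of the vertices are farther than $r+7$ from $v$.

Choose an odd integer $N$ with $4\sqrt m\le N\le4\sqrt m+2$, and draw $N$ hubs independently and uniformly. The probability that more than half of them are farther than $r+7$ from $v$ is at most
$$2^Nf_r^{N/2}\le(n-1)^{-2}<1/n.$$
So we can choose the hubs in such a way that every vertex is within distance $r+7$ of a majority of them.

For $T=2r+14$, the meetings $(w_i,r+7)$ have margin 1. Lemma 1(b) and Lemma 5 give a linear algorithm taking
$$T+2N\le m+9\sqrt m+20$$
steps. For integer values, run it modulo a prime between $nM$ and $2nM$. This field is large enough because $N<2D<nM$. ∎

Discussion. For nonbipartite Ramanujan graphs of fixed degree $\Delta\ge3$ we may take $m=2\log_{\Delta-1}n+O(1)$. Global sum on them therefore takes at most $(2+o(1))\log_{\Delta-1}n$ steps with one number in each message. Sardari [15] found an infinite family of such Cayley graphs with $D\ge\lfloor\frac43\log_{\Delta-1}n\rfloor$. On those graphs the tree algorithm takes at least $(\frac83-o(1))\log_{\Delta-1}n$ steps.

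A polynomial that is small only at the eigenvalues need not force the average distance down to about $m/2$, so the general case needs another idea. We split the values at random, as in self-correcting programs [16]. The errors in Faber's approximation then tend to cancel, and they can be removed by rounding. Dithering plays a similar role in [17].

**Theorem 9.** *Let $G$ be any network with $n\ge5$, and suppose that a polynomial $p$ of degree $m$ satisfies (1). Let $0<\delta<1/2$, $\ell=\lceil\log_2(nM)\rceil$ and $\Lambda=\ln(n\ell/\delta)$. There is an algorithm using private random bits that, for every input, gives all vertices the exact sum after $m+1$ steps with probability at least $1-\delta$. Its messages have $O(m\Lambda^7)$ words. If the norm in (1) is at most $0.9/n$, then $m$ steps suffice.*

**Proof.** Transposing $A$ does not affect (1), so we take $A_{vu}=1$ when there is an arc from $u$ to $v$. Write $np(A)=J+E$. Then $\|E\|<5/4$, so the squares of the entries in any row or column of $E$ sum to less than $25/16$.

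Put $\eta=c\Lambda^{-2}$, where $c>0$ is a small absolute constant. Call an entry *heavy* if its square exceeds $\eta$, and *light* otherwise. Call it *bad* if its absolute value exceeds $0.9$. Each row and each column has fewer than $2/\eta$ heavy entries and at most one bad entry. For each vertex $v$ fix an in-neighbor $v'\ne v$.

We first partition the columns into $O(\eta^{-3})$ classes with the following properties, where $t=\log_2(8n\lceil1/\eta\rceil)$.

1. In any row, a class contains at most one heavy entry.
2. In any row, the squares of the light entries in a class sum to at most $\eta t$.
3. If rows $v$ and $v'$ both have bad entries, these lie in different classes.

For the first property, join two columns when they have heavy entries in a common row. This graph has degree at most $4/\eta^2$, so it has a proper coloring with $O(\eta^{-2})$ colors.

For the second, color the columns independently and uniformly with $\lceil1/\eta\rceil$ colors. Fix a row and a color, and let $\eta Z$ be the sum of the squares of the corresponding light entries. Then $Z$ is a sum of independent variables in $[0,1]$ and has mean at most 2. Since $2^x\le1+x$ on $[0,1]$, the mean of $2^Z$ is at most $e^2<8$. Thus $\Pr(Z\ge t)<8\cdot2^{-t}$, and some coloring works for every row and color.

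For the third, draw an arc from the bad column of row $v$ to the bad column of row $v'$ whenever both exist. Different rows have different bad columns, so this graph has no loops and has out-degree at most 1. It is therefore 3-colorable. The common refinement of the three colorings is the required partition.

Now each vertex $u$ chooses $r_u$ uniformly from $\{0,\dots,2^\ell-1\}$ and puts $r'_u=(x_u-r_u)\bmod2^\ell$. It is enough to find the sums of the $r_u$ and of the $r'_u$, and we do this one binary digit at a time. Whatever the input, each of the $2\ell$ digit vectors $z$ is uniformly distributed on $\{0,1\}^n$.

For each digit vector $z$ and each class $S$, let $z^S$ agree with $z$ on $S$ and be zero elsewhere. In $m$ steps, vertex $v$ obtains the integers $(A^jz^S)_v$ for all $j\le m$. Each has $O(m\log n)$ bits. From them it computes
$$\big(np(A)z^S\big)_v-\frac12\sum_{u\in S}E_{vu}=\sum_{u\in S}z_u+\sum_{u\in S}E_{vu}\Big(z_u-\frac12\Big).\tag{4}$$

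By Hoeffding's inequality and property 2, the light entries contribute less than $0.05$ in absolute value to the last sum, except with probability at most $2\exp(-1/(200\eta t))$. There are $O(n\ell\eta^{-3})$ choices of $v$, $z$ and $S$, and $t=O(\Lambda+\ln(1/c))$. For sufficiently small $c$, the total probability of an exception is at most $\delta$.

Suppose no exception occurs. A heavy entry that is not bad contributes at most $0.45$. By property 1, rounding (4) then gives $\sum_{u\in S}z_u$ exactly, unless $S$ contains the bad entry of row $v$. Vertex $v$ knows in advance which class that is. By property 3, its in-neighbor $v'$ has the exact sums for that class, and sends them in step $m+1$. If $\|E\|\le0.9$, there are no bad entries and this step is unnecessary.

Each message holds $O(\ell\eta^{-3})=O(\ell\Lambda^6)$ integers of $O(m\Lambda)$ bits. This is $O(m\Lambda^7)$ words. ∎

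**Remark.** We have not answered Problem B in its literal form, with an arbitrary polynomial, a deterministic algorithm, messages of $O(1)$ words and no extra steps. Nor do we decide Faber's conjecture, since the networks of Theorem 7 are not vertex transitive. Our algorithms also rely on processors storing several numbers. It would be interesting to know whether $\tau$ can replace the tree bound in the model of [2], where each processor stores only one.
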